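# Hidden-State Privacy Needs More Than Gibbs Isoperimetry (Or Much Smaller Steps)

Claude

*Autonomous unpublished manuscript*

## Abstract

The last iterate of noisy gradient descent has a converging privacy bound if a log-Sobolev inequality (LSI) holds throughout training, which strong convexity guarantees. We determine what survives when the LSI is assumed only for the Gibbs distribution of the loss. Let $h$ be the normalized step size, $d$ the dimension, and $H$ the Rényi divergence of the initialization from the Gibbs distribution. With the other parameters fixed, the worst-case privacy loss over all training lengths is $\Theta(\log H+h^2d)$. For convex losses it is $\Theta(\log H+h\sqrt d)$. Up to a constant fraction of these levels, the last iterate can asymptotically attain the composition bound, including its leading constant, for every condition number above one. From a warm start, a dimension-free bound therefore exists exactly when $h=O(d^{-1/2})$. The same construction shows that discretization can shrink the LSI constant of the stationary distribution by a factor $e^{\Omega(h^2d)}$.

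## 1 Introduction

Composition theorems charge a private learning algorithm for every update, even when only the final model is released. Hidden-state analyses can avoid this cost [2, 7, 11, 12, 23]. Building on Chourasia et al. [11], Ye and Shokri [23] prove Rényi differential privacy bounds that stay finite over arbitrarily many epochs on strongly convex smooth losses. Their bounds depend on neither the dimension nor the initialization.

The main tool in [23] is an LSI for the distribution of every iterate. The authors identify this requirement as their reason for assuming strong convexity, and ask how far the assumption can be relaxed [23, Section 6]. They also warn that an LSI constant proved for one process need not carry over to a related one [23, Appendix C].

The natural relaxation is an LSI for the Gibbs distribution. It allows non-convex losses and makes the Langevin diffusion mix quickly [21]. It also makes an exact Gibbs sample as private as in the strongly convex case [16]. Does it protect the last iterate of noisy gradient descent?

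***Contributions.*** We answer this question with matching bounds.

**(i)** We construct losses with a Gibbs LSI on which the last iterate is asymptotically as revealing as the whole trajectory (Theorem 3.2). From a warm start, this lasts for $\Omega(h^2d)$ relaxation times, or $\Omega(h\sqrt d)$ for convex losses. From a cold start it lasts for $\Omega(\log H)$ relaxation times, however small the steps are.

**(ii)** We prove converging privacy bounds showing that all three orders are optimal (Theorem 4.2). They need neither a bounded domain nor a third derivative.

**(iii)** We show that the stationary distribution of noisy gradient descent can have an exponentially worse LSI constant than the Gibbs distribution (Proposition 5.1).

## 2 An overview of the problem and our approach

Let $f_D(\theta)=\frac1n\sum_i\ell(\theta;\mathbf x_i)$ on $\mathbb R^d$. Noisy gradient descent draws $\theta_0\sim p_0$, iterates

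$$\theta_{k+1}=\theta_k-\eta\nabla f_D(\theta_k)+\sqrt{2\eta\sigma^2}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,\mathbb I_d),\tag{1}$$

and releases $\theta_K$. We write $\theta'_K$ for the output on a dataset $D'$ that differs in one record. Appendix A collects the definitions and standard tools.

**Definition 2.1.** An instance $(\ell,D,D',p_0)$ is *admissible* if:

1. Each $\ell(\cdot;\mathbf x)$ is $\beta$-smooth, and $\|\nabla\ell(\theta;\mathbf x)-\nabla\ell(\theta;\mathbf x')\|\le S_g$ for all $\theta,\mathbf x,\mathbf x'$.
2. For every dataset, the Gibbs distribution $\pi_D\propto e^{-f_D/\sigma^2}$ satisfies the LSI with constant $\lambda/\sigma^2$.
3. Both $R_4(p_0\|\pi_D)$ and $R_4(p_0\|\pi_{D'})$ are at most $H$.

Condition 2 follows from $\lambda$-strong convexity. A *warm start* means $H=O(1)$. Rescaling $\theta$ by $\sqrt\lambda/\sigma$ reduces to $\lambda=\sigma=1$ and leaves the parameters

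$$\kappa=\frac\beta\lambda,\qquad h=\eta\lambda,\qquad t=Kh,\qquad \Delta=\frac{S_g}{n\sigma\sqrt\lambda}.$$

In these units, composition gives $R_\alpha(\theta_K\|\theta_K')\le\alpha\Delta^2t/4$. Strong convexity gives $\alpha\Delta^2$ for all $t$ [23, Appendix D.7]. Condition 2 alone gives $R_\alpha(\pi_D\|\pi_{D'})\le\alpha\Delta^2/2$.

**Theorem 2.2 (Main result).** *Fix $\alpha>1$, $\kappa>1$ and $\Delta>0$. There is a constant $C$ such that, for $h\le1/C$, $d\ge2$ and $H,t\ge C$, the supremum of $\max_{k\le K}R_\alpha(\theta_k\|\theta_k')$ is*

$$\Theta\big(\min\{t,\ \log H+h^2d\}\big)\quad\text{over all admissible instances,}$$

$$\Theta\big(\min\{t,\ \log H+h\sqrt d\}\big)\quad\text{over those with convex losses.}$$

*All constants depend only on $\alpha,\kappa,\Delta$.*

*Proof.* For the lower bounds, apply Theorem 3.2 at the largest $k\le K$ that its conditions allow. For the upper bounds, combine composition with Theorem 4.2. ∎

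***Lower bounds.*** For the loss $\frac12\|x\|^2$, the Gibbs distribution lies near the sphere of radius $\sqrt d$. Noisy gradient descent settles about $h\sqrt d/4$ further out. We change the loss in one extra coordinate, but only outside the first sphere. This barely changes the Gibbs LSI constant, while the algorithm runs almost entirely in the modified region.

***Upper bounds.*** We show that no smooth loss with a Gibbs LSI produces a larger displacement, up to factors depending on $\kappa$. Noise hides a displacement $r$ at cost $O(r^2)$. For convex losses this can be done slowly, at cost $O(\Delta r)$.

## 3 Lower bounds on privacy dynamics under a Gibbs LSI

### 3.1 Hiding a drift from the Gibbs distribution

Write $\theta=(x,y)\in\mathbb R^m\times\mathbb R$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $r\ge1$, put $\chi_r(x)=\chi((\|x\|-\sqrt m)/r)$.

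Let $\gamma$ be small and $0<\Lambda\le\gamma r/4$. Let $F:[-\Lambda,\Lambda]\to\mathbb R$ be $1$-Lipschitz with $F(0)=0$. Define $W$ by $W(0)=0$ and $W'(y)=-F(y)-y$ on $[-\Lambda,\Lambda]$. Outside this interval, $W'$ moves linearly to zero with slope $\pm\gamma$ and then stays zero. For a *tilt* $u\in\mathbb R$, set

$$f^u(x,y)=\tfrac12\|x\|^2+\tfrac12y^2+\chi_r(x)W(y)-uy,\qquad\pi^u\propto e^{-f^u}.\tag{2}$$

Where $\chi_r(x)=1$ and $|y|\le\Lambda$, the coordinate $y$ has drift $F(y)+u$.

**Lemma 3.1.** *For every $\kappa>1$ there is $\gamma\in(0,1/8]$ such that, for all $m,r,\Lambda,F,u$ as above:*

1. *$f^u$ is $\sqrt\kappa$-smooth and $\|\nabla_xf^u-x\|\le r$. If $F$ is nonincreasing, $f^u$ is convex.*
2. *$\pi^u$ satisfies the LSI with constant $1/\sqrt\kappa$.*
3. *$R_4(\mathcal N(0,\mathbb I)\|\pi^u)\le2u^2+1$. For every $x_*$, $R_4(\mathcal N((x_*,0),\mathbb I)\|\pi^u)\le2\|x_*\|^2+2u^2+r^2+1$.*

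*Proof Sketch.* The perturbation has size $\gamma r^2$, too large for a direct bounded-perturbation argument. However, the radial potential has slope at least $r$ on its support, so a radial map close to the identity absorbs it. The complete proof is in Appendix B.1. ∎

### 3.2 The last iterate attains the composition bound

**Theorem 3.2.** *Fix $\alpha>1$, $\kappa>1$, $\Delta>0$ and $\delta\in(0,1)$. There is a constant $C$ with the following property. Let $n\ge1$, $h\le1/4$, $d\ge2$ and $H,t\ge C$. Suppose that one of the following holds:*

$$\text{(a) }\log H\ge Ct,\qquad\text{(b) }h\sqrt d\ge Ct,\qquad\text{(c) }h^2d\ge Ct.$$

*Then some admissible instance satisfies*

$$R_\alpha(\theta_K\|\theta_K')\ge(1-\delta)\frac{\alpha\Delta^2t}4.\tag{3}$$

*There are also an admissible instance and a half-space $\mathcal E$ with*

$$\Pr(\theta_K\in\mathcal E)\ge1-\delta,\qquad\Pr(\theta'_K\in\mathcal E)\le e^{-(1-\delta)\Delta^2t/4}.\tag{4}$$

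*In cases (a) and (b) the losses are convex. Both conclusions also hold after $K$ updates of the "shuffle and partition" algorithm of [23] with batch size $b$, provided $hn/b\le1/2$.*

*Proof Sketch.* We plant a long, gently sloping region, and the differing record reverses its slope. On one dataset $y$ stays near the start. On the other it drifts away and rarely returns. A return has probability $e^{-\Omega(\Delta r)}$ on a convex slope, and $e^{-\Omega(r^2)}$ if the slope ends in a cliff. The complete proof is in Appendix B.3. ∎

By (4), the failure also affects $(\varepsilon,\delta)$-DP. For mini-batches, the rate in (3) is $\frac bn\cdot\frac{\alpha\eta S_g^2}{4\sigma^2b^2}$ per epoch, the approximate composition baseline of [23, Figure 2].

***Comparison with prior lower bounds.*** Amplification is known to fail for unrestricted non-convex losses [4, 8], without any isoperimetric constraint. Our losses satisfy a Gibbs LSI with $\kappa$ arbitrarily close to one. They are also easy to optimize: with $\theta^*=(0,u)$, the gradient of $f^u$ is within $O(\gamma)\|\theta-\theta^*\|$ of $\theta-\theta^*$. Adding a Polyak–Łojasiewicz assumption would therefore not help.

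The biased walk in our convex example follows the lower bound of Altschuler and Talwar [2] for bounded domains. Here the domain is unconstrained, and discretization supplies an effective diameter $h\sqrt d$.

## 4 Converging privacy dynamics under a Gibbs LSI

In this section $\lambda=\sigma=1$.

### 4.1 Discretization error for smooth losses

Let $f$ be $\kappa$-smooth. Let $dY_s=-\nabla f(Y_s)\,ds+\sqrt2\,dB_s$ with $Y_0\sim\pi\propto e^{-f}$. Let $X_k$ follow (1) with the same Brownian increments and $X_0=Y_0$. Write $\underline s=h\lfloor s/h\rfloor$ and $e_s=\nabla f(Y_s)-\nabla f(Y_{\underline s})$.

**Lemma 4.1.** *For $T=ih$ with $i\ge1$,*

$$\mathbb E\exp\frac{\int_0^T\|e_s\|^2ds}{8\kappa^2hT}\le2^{d/2},\qquad\mathbb E\exp\frac{\|X_i-Y_T\|^2}{8\kappa^2h^2Te^{2\kappa T}}\le2^{d/2}.$$

*Proof Sketch.* We use the forward–backward martingale decomposition of Lyons and Zheng [15]. Subtracting Itô's formulas for the two time directions cancels the third derivatives of $f$. The complete proof is in Appendix C.1. ∎

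### 4.2 A matching privacy bound

**Theorem 4.2.** *There is $C\le\mathrm{poly}(\alpha,\kappa)$ such that every admissible instance with $h\le1/C$ satisfies, for all $K$,*

$$R_\alpha(\theta_K\|\theta_K')\le C\Big(\Delta^2\log\big(2+H/\Delta^2\big)+h^2d\Big).$$

*For convex losses, $h^2d$ can be replaced by $\Delta h\sqrt d$.*

*Proof Sketch.* The first estimate of Lemma 4.1 keeps the iterates within Rényi divergence $O(d)$ of $\pi_D$ after a burn-in. This crude bound lets us apply the second estimate along the actual trajectory. Hypercontractivity and its reverse then control both directions of the divergence. The complete proof is in Appendix C.3. ∎

***Comparison with prior sampling bounds.*** Under an LSI, Chewi et al. [9] bound the Rényi bias by $\tilde O(hd)$ in one direction. Privacy needs both directions, which Ganesh and Talwar [13] obtain for strongly convex losses with steps of order $1/d$. Theorem 4.2 allows steps of order $d^{-1/2}$ without convexity, and Theorem 3.2 shows that this order is optimal.

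The cancellation behind Lemma 4.1 has precedents. Mean-square versions appear for Riemann sums of stationary processes [3] and for Langevin sampling under strong convexity [20]. Converting sub-Gaussian couplings into Rényi bounds follows [1], and our last step for convex losses follows [2].

## 5 Example: the stationary distribution loses the LSI

The discrete-time Rényi analysis of Vempala and Wibisono [21] assumes an LSI for the stationary distribution of (1), and leaves open whether the Gibbs LSI implies it. There is no dimension-free implication once $h\gg d^{-1/2}$.

**Proposition 5.1.** *Let $\sigma=1$ and fix $\kappa>1$. There is $C$ such that the following holds for $h\le1/4$ and $h^2d\ge C$. Some $\kappa$-smooth $f$ has Gibbs LSI constant at least $1$, while the stationary distribution of (1) with step size $h$ has Poincaré and LSI constants at most $e^{-h^2d/C}$.*

*Proof Sketch.* We plant a symmetric double well. The complete proof is in Appendix D. ∎

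## 6 Conclusions and Discussion

Strong convexity in the analysis of [23] can be replaced by a Gibbs LSI only at a price. The initialization costs $\log H$. Discretization costs $h^2d$, or $h\sqrt d$ for convex losses. None of these terms can be improved in order.

***Future Work and Other Related Work.*** Our bounds match for fixed $\alpha,\kappa,\Delta$ and the worst training length up to $K$. We do not determine the sharp dependence on those three parameters, or the privacy of the limiting distribution. The upper bound covers full batches only.

Other converging bounds for non-convex losses use a bounded domain [10, 14]. Mustafi and Mukherjee [19] obtain a plateau governed by the Gibbs LSI constant for a different, continuous-time dynamics.

## References

[1] J. Altschuler, S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *JACM*, 2024.

[2] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*, 2022.

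[3] R. Altmeyer, J. Chorowski. Estimation error for occupation time functionals of stationary Markov processes. *Stochastic Process. Appl.*, 2018.

[4] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.

[5] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

[6] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[7] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278.

[8] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457.

[9] S. Chewi, M. Erdogdu, M. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

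[10] E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.

[11] R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

[12] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[13] A. Ganesh, K. Talwar. Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC. *NeurIPS*, 2020.

[14] W. Kong, M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237.

[15] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

[16] K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. *NeurIPS*, 2016.

[17] I. Mironov. Rényi differential privacy. *CSF*, 2017.

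[18] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *GAFA*, 2013.

[19] A. Mustafi, S. Mukherjee. On the stability of spherical Hellinger–Kantorovich flows and their implications for differential privacy. arXiv:2605.23879.

[20] F. Pedrotti, P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. Preprint, 2026. (Cited from memory and not used in the proofs.)

[21] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[23] J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*, 2022. arXiv:2203.05363.

# Appendix

## A Preliminaries

The Rényi divergence is $R_q(\mu\|\nu)=\frac1{q-1}\log\mathbb E_\nu(d\mu/d\nu)^q$. Let $\bar R_q(\mu,\nu)$ be the larger of its two directions. A distribution $\nu$ satisfies the LSI with constant $c$ if $\mathrm{Ent}_\nu(g^2)\le\frac2c\mathbb E_\nu\|\nabla g\|^2$ for all smooth $g$. We use the following standard facts.

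**(P1)** $R_q$ is nondecreasing in $q$ and obeys data processing. For every event $\mathcal E$,

$$R_q(\mu\|\nu)\ge\tfrac q{q-1}\log\mu(\mathcal E)-\log\nu(\mathcal E).$$

If $(Z,Z')$ couples $\mu,\nu$ and $\mathsf K,\mathsf K'$ are kernels, then joint convexity gives

$$e^{(q-1)R_q(\mu\mathsf K\|\nu\mathsf K')}\le\mathbb E\,e^{(q-1)R_q(\mathsf K(Z)\|\mathsf K'(Z'))}.$$

See [17] and [23, Lemma 4.1].

**(P2)** For $q\ge2$, $R_q(\mu\|\omega)\le2R_{2q}(\mu\|\nu)+R_{2q}(\nu\|\omega)$ [17]. Repeatedly halving a chain gives

$$\bar R_q(\mu_0,\mu_L)\le2L\sum_{i=1}^L\bar R_{2Lq}(\mu_{i-1},\mu_i).$$

**(P3)** The following LSI facts are in [6].

- A Gaussian with identity covariance has constant $1$, and the LSI tensorizes.
- An $l$-Lipschitz map turns the constant $c$ into $c/l^2$.
- Reweighting by a factor in $[a_1,a_2]$ turns $c$ into $ca_1/a_2$.
- The LSI implies the Poincaré inequality $c\operatorname{Var}_\nu g\le\mathbb E_\nu\|\nabla g\|^2$.
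- It also implies Talagrand's inequality $W_2^2(\mu,\nu)\le\frac2c\mathrm{KL}(\mu\|\nu)$.

For the remaining facts, let $f,\tilde f$ be $\kappa$-smooth with $\|\nabla f-\nabla\tilde f\|\le\Delta$. Suppose their Gibbs distributions $\pi,\tilde\pi$ have LSI constant $1$. Let $P_s$ be the Langevin semigroup of $f$. Let $Q,\tilde Q$ be the kernels of (1) with step size $h$ and $\sigma=1$.

**(P4)** For $g\ge0$ and norms under $\pi$ [6, 18]:

- $\|P_sg\|_q\le\|g\|_p$ if $1<p<q$ and $q-1\le e^{2s}(p-1)$.
- $\|P_sg\|_q\ge\|g\|_p$ if $q<p<1$ and $1-q\le e^{2s}(1-p)$.

**(P5)** $\bar R_q(\pi,\tilde\pi)\le q\Delta^2/2$. Indeed, Herbst's argument [6] bounds the derivative of $p\mapsto\frac1p\log\mathbb E_{\tilde\pi}e^{p(\tilde f-f)}$ by $\Delta^2/2$. Integrate from $1$ to $q$ and use symmetry.

**(P6)** Let $s=Mh$. For $\mathsf K\in\{P_s,Q^M\}$, closing the gap at constant speed by shifting the noise gives

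$$R_q(\mathsf K(z)\|\mathsf K(z'))\le\tfrac{qs}4(\kappa+1/s)^2\|z-z'\|^2.$$

If $f,\tilde f$ are convex and $h\kappa\le2$, then

$$R_q(Q^M(z)\|\tilde Q^M(z'))\le\frac{q(\|z-z'\|+\Delta s)^2}{4s}.$$

See [2, 5, 12].

## B Proofs for Section 3

### B.1 Proof for Lemma 3.1

In this proof, $O(\cdot)$ hides absolute constants. By construction,

$$|W'|\le2\Lambda\le\gamma r,\qquad|W|\le6\Lambda^2/\gamma\le\gamma r^2,\qquad-1\le1+W''\le1+\gamma\ \text{ a.e.}$$

Also $\|\nabla\chi_r\|=O(1/r)$ and $\|\nabla^2\chi_r\|=O(1/r^2)$, because $\|x\|\ge r$ on the support of $\chi_r$.

**Part 1.** We have $\|\nabla_xf^u-x\|=O(\gamma r)$. Almost everywhere,

$$\nabla^2f^u=\begin{pmatrix}\mathbb I+W\nabla^2\chi_r&W'\nabla\chi_r\\W'\nabla\chi_r^\top&1-\chi_r+\chi_r(1+W'')\end{pmatrix},$$

which has norm at most $1+O(\gamma)$.

If $F$ is nonincreasing, then $1+W''\ge0$. Since $1-\chi$ is nonnegative with bounded second derivative, $(\chi')^2=O(1-\chi)$. For small $\gamma$, the upper-left block is at least $\frac12\mathbb I$, and its Schur complement is at least $(1-O(\gamma^2))(1-\chi_r)\ge0$. Hence $f^u$ is convex.

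**Part 2.** Put $\rho=\|x\|$, $\Phi(\rho,y)=\chi_r(x)W(y)$ and $U(\rho)=\rho^2/2-(m-1)\log\rho$. On $[\sqrt m+r/2,\infty)$ we have $U'\ge r/2$ and $1\le U''\le2$. So for $\rho\ge\sqrt m+r$, the equation

$$U(\zeta)=U(\rho)+\Phi(\rho,y)$$

has a unique solution in that interval, and $|\zeta-\rho|\le2\gamma r$. For smaller $\rho$, put $\zeta=\rho$. Differentiating the equation gives

$$\partial_\rho\zeta=\frac{U'(\rho)+\partial_\rho\Phi}{U'(\zeta)}=1+O(\gamma),\qquad\partial_y\zeta=\frac{\partial_y\Phi}{U'(\zeta)}=O(\gamma).$$

Also $\zeta/\rho=1+O(\gamma)$. The $C^1$ map $\Psi(x,y)=(\zeta x/\|x\|,y)$ thus has Jacobian $\mathbb I+O(\gamma)$ in operator norm. It is a bijection with a $(1+O(\gamma))$-Lipschitz inverse.

Let $\mathcal N_u=\mathcal N((0,u),\mathbb I)$. In polar coordinates for $x$, its density is proportional to $e^{-U(\rho)-(y-u)^2/2}$. Its image under $\Psi^{-1}$ is therefore $e^{-\Phi}\,\partial_\rho\zeta\,d\mathcal N_u$. This image has LSI constant $1-O(\gamma)$ by (P3). Reweighting by $1/\partial_\rho\zeta$ gives $\pi^u$ and preserves that estimate. The same identity shows that $Z:=\mathbb E_{\mathcal N_u}e^{-\Phi}=1+O(\gamma)\le2$.

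**Part 3.** We have $d\pi^u=Z^{-1}e^{-\Phi}d\mathcal N_u$. The function $\Phi$ vanishes unless $\|x\|\ge\sqrt m+r$. Under $\mathcal N_0$, this event is independent of $y$ and has probability at most $e^{-r^2/2}$. Hence

$$e^{3R_4(\mathcal N_0\|\pi^u)}\le Z^3\big(1+e^{3\gamma r^2-r^2/2}\big)e^{6u^2}\le16e^{6u^2}.$$

For the shifted Gaussian, use $|\Phi|\le\gamma r^2$ and $R_4(\mathcal N((x_*,0),\mathbb I)\|\mathcal N_u)=2\|x_*\|^2+2u^2$. ∎

### B.2 Two estimates for the iterates

Run (1) on (2) with $\sigma=1$ and $\eta\le1/2$. Put $T=K\eta\ge2$ and $k_0=\lceil1/\eta\rceil$.

**Lemma B.1.** *Suppose $r\ge3$ and either*

- *$x_0\sim\mathcal N(0,\mathbb I_m)$ and $r=\eta\sqrt m/20$, or*
- *$m=1$ and $x_0\sim\mathcal N(5re^{2T},1)$.*

*For each set $I$ of at most $k_0$ consecutive indices in $[k_0,K]$,*

$$\Pr\big(\chi_r(x_k)<1\text{ for some }k\in I\big)\le C_0e^{-r^2/8},$$

*where $C_0$ is absolute. This holds for any sequence of tilts.*

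*Proof.* Let $z_0=x_0-\mathbb Ex_0$ and $z_{k+1}=(1-\eta)z_k+\sqrt{2\eta}\,\xi_k^{(x)}$. By Lemma 3.1(1) and induction,

$$\|x_k-(1-\eta)^k\mathbb Ex_0-z_k\|\le r.$$

Moreover $z_k\sim\mathcal N(0,s_k\mathbb I_m)$, where

$$s_k=1+\tfrac\eta{2-\eta}\big(1-(1-\eta)^{2k}\big)\in[1,2].$$

Let $V_k=\|z_k\|^2-s_km$. Then $(1-\eta)^{-2k}V_k$ is a martingale and $\mathbb EV_k^2\le8m$. The weights vary by at most a factor $e^4$ on $I$, so Doob's inequality gives $\mathbb E\max_I|V_k|=O(\sqrt m)$. Consequently

$$G=\max_{k\in I}\big|\|z_k\|-\sqrt{s_km}\big|$$

has mean $O(1)$. It is a $\sqrt2$-Lipschitz function of standard Gaussians. Gaussian concentration gives $\Pr(G>r)\le C_0e^{-r^2/8}$.

Suppose $G\le r$ and $k\in I$. In the first case, $\sqrt{s_k}\ge1+\eta/5$ because $k\ge k_0$. Thus $\sqrt{s_km}\ge\sqrt m+4r$ and $\|x_k\|\ge\sqrt m+2r$. In the second case, $(1-\eta)^k\ge e^{-2T}$, so $|x_k|\ge3r-\sqrt2\ge1+2r$. In both cases $\chi_r(x_k)=1$. ∎

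Next, let $a>0$ and allow deterministic tilts $u^{(k)}$ such that $|\eta\sum_{j<k}(u^{(j)}-u)|\le a$ for all $k$. Then

$$y_{k+1}=y_k+\eta\big(F_k(y_k)+u\big)+M_{k+1}-M_k,\qquad F_k(y)=-y-\chi_r(x_k)W'(y).\tag{5}$$

Here $|M_k-\sqrt2B_{k\eta}|\le a$ for a standard Brownian motion $B$. Each map $y\mapsto y+\eta F_k(y)$ is nondecreasing.

An *upward crossing of $[p,p+l]$ against speed $v>0$* is a passage from $y_j\le p$ to $y_k>p+l$ during which $F_i+u\le-v$ on that interval. Downward crossings are defined symmetrically.

**Lemma B.2.** *For $l\ge4a$, the probability of such a crossing by time $K$ is at most $2(T+1)e^{-l\min(v,l)/256}$.*

*Proof.* In an upward crossing, take the first $k$ with $y_k>p+l$, and the last earlier $j$ with $y_j\le p$. Use monotonicity at step $j$ and the drift bound afterwards. This gives

$$M_k-M_j\ge l+v\eta(k-j).$$

Put $l'=l/2$, $v'=\min(v,l)/2$, $s=j\eta$ and $s'=k\eta$. Then $\sqrt2(B_{s'}-B_s)\ge l'+v'(s'-s)$. With $i=\lfloor s\rfloor$, at least one of the following holds:

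$$\sqrt2(B_i-B_s)\ge l'/4,\qquad\sqrt2(B_{s'}-B_i)\ge l'/4+v'(s'-i)/2.$$

Fix $i$. By the exponential martingale inequality, the first occurs for some $s\in[i,i+1]$ with probability at most $e^{-l'^2/64}$. The second occurs for some $s'\ge i$ with probability at most $e^{-l'v'/8}$. Sum over $i\le T$. Downward crossings are handled in the same way. ∎

### B.3 Proof for Theorem 3.2

We may assume $\kappa\le4$. Choose units with $\sigma=1$, $\lambda=1/\sqrt\kappa$ and $\beta=\sqrt\kappa$. Then $\eta=h\sqrt\kappa\le1/2$. With $T=K\eta$ and $\Delta_0=S_g/n$, we have $\Delta_0^2T=\Delta^2t$. Put

$$a=\alpha\Delta_0,\qquad\delta'=\frac\delta{8\alpha},\qquad u_0=-\delta'a,\qquad u_1=(1-\delta')a,\qquad w=A\sqrt T.$$

The constant $A$ is chosen below, and $T$ is then taken sufficiently large.

**The construction.** In cases (a) and (b), take $F(y)=(-y)_+$ and $\Lambda=3w^2$. In case (c), take $F(y)=(-y)_++(y-w)_+$ and $\Lambda=3w$.

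In cases (b) and (c), take $m=d-1$, $r=\eta\sqrt m/20$ and $p_0=\mathcal N(0,\mathbb I_d)$. The hypothesis gives $\Lambda\le\gamma r/4$ when $C$ is large.

In case (a), take $m=1$, $r=4\Lambda/\gamma$ and $p_0=\mathcal N((5re^{2T},0),\mathbb I_2)$. Append $d-2$ independent coordinates with loss $\frac12\|\cdot\|^2$ and standard Gaussian initialization.

By Lemma 3.1(3), $R_4(p_0\|\pi^u)\le H$ for $|u|\le a$ in all cases, again when $C$ is large.

The drift in (5) has three properties:

- $F_k(y)=-y$ for all $y\le0$.
- $F_k\le0$ on $[0,w]$.
- If $\chi_r(x_k)=1$, then $F_k\ge0$ on $(-\infty,\Lambda]$. In case (c), it is then at least $w$ on $[2w,3w]$.

Let $\mathcal E=\{y\le w\}$, and let $\mathsf P^u$ be the law of $\theta_K$ under tilt $u$.

**The event is likely under $u_0$.** If $y_K>w$, then either $y_0>w/2$, or the process crosses $[w/2,w]$ upward against speed $\delta'a$. By Lemma B.2, the total probability tends to zero as $T\to\infty$. Hence

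$$\mathsf P^{u_0}(\mathcal E)\ge1-\delta'.\tag{6}$$

**The event is unlikely under $u_1$.** Here we allow any tilts as in (5) with $u=u_1$. Exclude the following events:

1. $\chi_r(x_k)<1$ for some $k\in[k_0,K]$.
2. $y_0<-w/2$.
3. A downward crossing of $[-w,-w/2]$ against speed $w/2$.
4. A downward crossing of $[2\Lambda/3,\Lambda]$ against speed $u_1$ in cases (a) and (b), or against speed $w$ in case (c).

We have $r\ge w$ and $u_1\ge a/2$. By Lemmas B.1 and B.2, these events have total probability $O(T)e^{-cw^2}$, where $c>0$ depends only on $a$. Choose $A$ so that $cA^2\ge a^2$.

Suppose none of them occurs and $y_K\le w$. Then $y_{k_0}\ge-w$. Also $y_k\le\Lambda$ throughout $[k_0,K]$, since otherwise the return to $y\le w$ would cause event 4. The drift is thus at least $u_1$ at all these steps, which forces

$$M_K-M_{k_0}\le2w-u_1(T-2).$$

This has probability at most $\exp\big(-(u_1(T-2)-2w-2a)^2/(4T)\big)$. Since $w=A\sqrt T$, for large $T$ we get

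$$\mathsf P^{u_1}(\mathcal E)\le e^{-(1-3\delta')a^2T/4}.\tag{7}$$

**The datasets.** Records are bits. Set

$$\ell(\theta;\mathbf x)=f^{u_1-\Delta_0}(\theta)-\mathbf x\,S_g\,y.$$

Every empirical risk is a tilt of (2), so Lemma 3.1 gives admissibility and the claimed convexity. Let $D$ contain only zeros, and let $D'$ contain a single one. Their tilts are $u_1-\Delta_0=u_0+(\alpha-1)\Delta_0$ and $u_1$.

With mini-batches, the run on $D$ is unchanged. Given any partition, the accumulated tilt on $D'$ differs from its full-batch value by at most $\eta S_g/b\le\Delta_0\le a$. So (7) holds for every partition, and hence after shuffling.

Apply (P1) at order $1+\delta'$, together with composition between the tilts $u_0$ and $u_1-\Delta_0$. Using (6),

$$\log\Pr(\theta_K\in\mathcal E)\ge-(1+\delta')(\alpha-1)^2\Delta_0^2T/4-O(1).$$

A second application of (P1), at order $\alpha$ and using (7), gives

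$$R_\alpha(\theta_K\|\theta_K')\ge\big[(1-3\delta')\alpha^2-(1+\delta')\alpha(\alpha-1)\big]\frac{\Delta^2t}4-O(1).$$

The bracket is at least $(1-\delta/2)\alpha$, and the $O(1)$ term depends only on $\alpha,\delta$. This proves (3) for large $t$. The same construction with $\alpha=1$ gives (4) directly from (6) and (7). ∎

## C Proofs for Section 4

### C.1 Proof for Lemma 4.1

By reversibility, $\bar Y_s=Y_{T-s}$ solves the same equation as $Y$, with another Brownian motion $\bar B$. Let $g:\mathbb R^d\to\mathbb R^d$ be smooth and $\kappa$-Lipschitz. Define $M=\sqrt2\int Dg(Y)\,dB$, and define $\bar M$ likewise. Subtracting the two Itô formulas gives, for $s<s'$,

$$g(Y_{s'})-g(Y_s)=\tfrac12(M_{s'}-M_s)-\tfrac12(\bar M_{T-s}-\bar M_{T-s'}).$$

For a deterministic weight $\omega\in L^2[0,T]$, put

$$\mathcal J(\omega)=\tfrac12\int_0^T\omega(s)\,dM_s-\tfrac12\int_0^T\omega(T-s)\,d\bar M_s.$$

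Exponential martingales and Cauchy–Schwarz give $\mathbb Ee^{\langle v,\mathcal J(\omega)\rangle}\le e^{\kappa^2\|\omega\|_2^2\|v\|^2}$. Averaging over $v\sim\mathcal N(0,\mathbb I_d/(4\kappa^2\|\omega\|_2^2))$ yields

$$\mathbb E\exp\frac{\|\mathcal J(\omega)\|^2}{8\kappa^2\|\omega\|_2^2}\le2^{d/2}.$$

The weight $\mathbf 1_{[\underline s,s]}$ has squared norm at most $h$ and produces $g(Y_s)-g(Y_{\underline s})$. The weight $s\mapsto(\underline s+h-s)\mathbf 1_{s<kh}$ has squared norm at most $h^2T$ and produces the integral of that difference over $[0,kh]$.

Now let $g$ run through mollifications of $\nabla f$, keeping $Y$ fixed. With $A_k=\int_0^{kh}e_s\,ds$, Fatou's lemma gives

$$\mathbb E\exp\frac{\|e_s\|^2}{8\kappa^2h}\le2^{d/2},\qquad\mathbb E\exp\frac{\|A_k\|^2}{8\kappa^2h^2T}\le2^{d/2}.$$

Jensen's inequality in $s$ proves the first claim. For the second,

$$X_k-Y_{kh}=A_k-h\sum_{j<k}\big(\nabla f(X_j)-\nabla f(Y_{jh})\big).$$

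The discrete Grönwall inequality gives

$$\|X_i-Y_T\|\le\|A_i\|+\kappa h\sum_{k<i}(1+\kappa h)^{i-1-k}\|A_k\|.$$

The weights sum to at most $e^{\kappa T}$, so Jensen's inequality completes the proof. ∎

### C.2 Two consequences of the LSI

Inequalities of the following types are known. We include proofs of the forms we need.

**Lemma C.1.** *Suppose $\pi$ has LSI constant $1$, and let $R=R_2(\nu\|\pi)<\infty$.*

1. *If $q\ge2$ and $e^{2\tau}\ge16q$, then $\bar R_q(\nu P_\tau,\pi)\le R/8$.*
2. *There is a coupling $(Z,Z')$ of $\nu$ and $\pi$ with $\log\mathbb Ee^{\|Z-Z'\|^2/12}\le R/3$.*

*Proof.* For part 1, let $g=d\nu/d\pi$ and $\psi(p)=\log\mathbb E_\pi g^p$. This function is convex, with $\psi(1)=0$ and $\psi(2)=R$. Hence $\psi(17/16)\le R/16$ and $\psi(15/16)\ge-R/16$. The density of $\nu P_\tau$ is $P_\tau g$, so (P4) gives

$$R_q(\nu P_\tau\|\pi)\le2\log\|g\|_{17/16}\le2R/17,$$

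$$R_q(\pi\|\nu P_\tau)=-\log\|P_\tau g\|_{1-q}\le-\log\|g\|_{15/16}\le R/15.$$

For part 2, let $\Gamma$ be a $W_2$-optimal coupling. Put $\phi=\min\{\|z-z'\|^2/12,\,l\}$ and $d\hat\Gamma\propto e^\phi d\Gamma$. Let $\hat\nu,\hat\pi$ be the marginals of $\hat\Gamma$, and let $\mathcal K=\mathrm{KL}(\hat\Gamma\|\Gamma)$.

A bounded reweighting of an optimal coupling is optimal between its own marginals [22, Theorem 4.6]. By Talagrand's inequality,

$$\mathbb E_{\hat\Gamma}\|Z-Z'\|^2=W_2^2(\hat\nu,\hat\pi)\le4\mathrm{KL}(\hat\nu\|\pi)+4\mathrm{KL}(\hat\pi\|\pi).$$

Data processing gives $\mathrm{KL}(\hat\pi\|\pi)\le\mathcal K$. The Donsker–Varadhan inequality gives

$$\mathrm{KL}(\hat\nu\|\pi)=\mathrm{KL}(\hat\nu\|\nu)+\mathbb E_{\hat\nu}\log g\le2\mathcal K+R.$$

Thus $\log\mathbb E_\Gamma e^\phi=\mathbb E_{\hat\Gamma}\phi-\mathcal K\le R/3$. Let $l\to\infty$. ∎

### C.3 Proof for Theorem 4.2

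Below, $C$ changes from line to line and is bounded by a polynomial in $\alpha,\kappa$. Each smallness condition on $h$ has the form $h\le1/C$. Tildes refer to $D'$.

Put $q=\max(\alpha,2)$ and $p=12q$. A *short block* has $J=\lceil1/(\kappa h)\rceil$ steps and duration $s=Jh\in[1/\kappa,2/\kappa]$. A *long block* consists of $L=\lceil\kappa\log(32p)\rceil$ short blocks. It has $N=LJ$ steps and duration $\tau=Nh=O(\log p)$. Lemma C.1(1) applies at time $\tau$ to all orders in $[2,2p]$.

Let $\rho_k$ be the law of $\theta_k$, and let $a_k=R_2(\rho_k\|\pi)$.

We first record a change of initial law. Suppose a path functional $V\ge0$ satisfies $\mathbb E_\pi e^V\le2^{d/2}$. Jensen's inequality and Cauchy–Schwarz give, for any initial law $\mu$,

$$\log\mathbb E_\mu e^{\vartheta V}\le2\vartheta\log\mathbb E_\mu e^{V/2}\le\vartheta\big(d+R_2(\mu\|\pi)\big),\qquad0\le\vartheta\le\tfrac12.\tag{8}$$

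**Step 1: a crude bound.** Let $i\le N$ and $R_2(\mu\|\pi)<\infty$. By Girsanov's theorem, the continuous interpolation of (1) has path density $e^{M-\langle M\rangle/2}$ with respect to the diffusion, where $M=2^{-1/2}\int_0^{ih}e\cdot dB$. Lemma 4.1 and (8) verify Novikov's condition for small $h$.

Cauchy–Schwarz bounds the fourth moment of this density by $(\mathbb E_\mu e^{28\langle M\rangle})^{1/2}$. Applying Lemma 4.1 and (8) again,

$$R_4(\mu Q^i\|\mu P_{ih})\le Ch\big(d+R_2(\mu\|\pi)\big).$$

By (P2),

$$a_{k+i}\le Ch(d+a_k)+R_4(\rho_kP_{ih}\|\pi).$$

For small $h$, taking $k=0$ gives $a_i\le d/2+2H$. Taking $i=N$ and using Lemma C.1(1) gives $a_{k+N}\le d/2+a_k/4$. Therefore

$$a_k\le d+2\cdot4^{-\lfloor k/N\rfloor}H.\tag{9}$$

**Step 2: a sharp bound after smoothing.** Put $\nu_k=\rho_kP_s$. Run the algorithm and the diffusion for one short block, from the same draw of $\rho_k$ and with the same noise. This couples $\rho_{k+J}$ and $\nu_k$. Call the difference $Z$.

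Since $\kappa s\le2$, Lemma 4.1 and (8) give

$$\log\mathbb Ee^{v\|Z\|^2}\le Cvh^2(d+a_k)\qquad\text{for }0\le v\le1/(Ch^2).\tag{10}$$

Combine this with (P1) and (P6). For small $h$ and $\mathsf K\in\{P_s,Q^J\}$,

$$\bar R_{4Lp}(\rho_{k+J}\mathsf K,\nu_k\mathsf K)\le Ch^2(d+a_k).\tag{11}$$

Consider the chain $\mu_i=\nu_{jN+iJ}P_{(L-i)s}$ for $0\le i\le L$. Each link is controlled by (11) with $\mathsf K=P_s$ and data processing. By (P2) and (9),

$$\bar R_{2p}(\nu_{(j+1)N},\nu_{jN}P_\tau)\le C(h^2d+4^{-j}H).$$

Applying (P2) once more, with Lemma C.1(1), yields

$$\bar R_p(\nu_{(j+1)N},\pi)\le C(h^2d+4^{-j}H)+\tfrac14R_2(\nu_{jN}\|\pi).$$

Since $R_2(\nu_0\|\pi)\le H$, iteration gives

$$\bar R_p(\nu_{jN},\pi)\le C(h^2d+2^{-j}H)\qquad(j\ge1).\tag{12}$$

All these estimates also hold for $D'$. Set $j_0=\lceil\log_2(2+H/\Delta^2)\rceil$, so that $2^{-j}H\le\Delta^2$ for $j\ge j_0$.

**Step 3: general losses.** If $K<j_0N+2J$, composition proves the claim. Otherwise write $K=jN+J+M$ with $j\ge j_0$ and $J\le M<J+N$. Join the two output laws by the chain

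$$\rho_{jN+J}Q^M,\quad\nu_{jN}Q^M,\quad\pi Q^M,\quad\tilde\pi Q^M,\quad\tilde\pi\tilde Q^M,\quad\tilde\nu_{jN}\tilde Q^M,\quad\tilde\rho_{jN+J}\tilde Q^M.$$

Each of the six links has $\bar R_p\le C(\Delta^2+h^2d)$. In order, this follows from (11), (12), (P5), composition, (12) and (11), together with data processing. Now (P2) bounds $\bar R_q$ between the endpoints by $C(\Delta^2+h^2d)$.

**Step 4: convex losses.** Let $T_*=150\alpha^2+h\sqrt d/\Delta$. If $t<j_0\tau+s+T_*$, composition again proves the claim. Otherwise write $K=jN+J+M$ with $j\ge j_0$ and $T:=Mh\in[T_*,T_*+\tau)$.

Glue five couplings along the chain

$$\rho_{jN+J},\quad\nu_{jN},\quad\pi,\quad\tilde\pi,\quad\tilde\nu_{jN},\quad\tilde\rho_{jN+J}.$$

Use (10) for the two outer links. For the others, use Lemma C.1(2) with (12) and (P5). Each difference $Z_i$ then satisfies $\log\mathbb Ee^{\|Z_i\|^2/12}\le C(\Delta^2+h^2d)$.

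Their sum $Z$ has $\|Z\|^2\le5\sum_i\|Z_i\|^2$. Hölder's inequality gives

$$\log\mathbb Ee^{\|Z\|^2/300}\le C(\Delta^2+h^2d).$$

Apply (P1) and the convex case of (P6) to the last $M$ steps. Because $T\ge150\alpha^2$, Jensen's inequality gives

$$R_\alpha(\theta_K\|\theta_K')\le\frac{\alpha\Delta^2T}2+\frac1{\alpha-1}\log\mathbb E\exp\frac{\alpha(\alpha-1)\|Z\|^2}{2T}\le C\Big(\Delta^2T+\frac{\Delta^2+h^2d}T\Big).$$

By the choice of $T$, this is at most $C(\Delta^2+\Delta h\sqrt d)$. ∎

## D Proof for Proposition 5.1

Use the units of Appendix B.3, which changes the claim only by constant factors. Here $c,C$ depend only on $\kappa$. In (2), take

$$m=d-1,\qquad r=\eta\sqrt m/20,\qquad\Lambda=\gamma r/4,\qquad F(y)=y,\qquad u=0.$$

Lemma 3.1 gives the required smoothness and Gibbs LSI.

The update is a linear contraction plus a bounded continuous term and nondegenerate Gaussian noise. By Harris's theorem, the chain converges in total variation to a unique stationary distribution $\mu$. Since $W$ is even, uniqueness makes $\mu$ symmetric in $y$. Letting $K\to\infty$ in Lemma B.1 gives $\mu(\chi_r<1)\le C_0e^{-r^2/8}$.

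Let $\varphi(y)=e^{-y^2/4}$. If the next value $y^+$ has conditional mean $\bar y$, then

$$\mathbb E[\varphi(y^+)\mid\theta]=(1+\eta)^{-1/2}e^{-\bar y^2/(4+4\eta)}.$$

On $\mathcal G=\{\chi_r=1,\ |y|\le\Lambda\}$ we have $\bar y=(1+\eta)y$. There the conditional expectation is at most $(1-\eta/3)\varphi(y)$.

Everywhere, $|\bar y|\ge(1-\frac32\eta)|y|$. Hence $\bar y^2/(1+\eta)\ge\max\{1-4\eta,\frac1{24}\}\,y^2$, and

$$\mathbb E[\varphi(y^+)\mid\theta]-\varphi(y)\le\eta\,y^2e^{-y^2/96}.$$

Under $\mu$ the mean increment of $\varphi$ is zero. Therefore

$$\mathbb E_\mu[\varphi\mathbf 1_{\mathcal G}]\le3\,\mathbb E_\mu\big[y^2e^{-y^2/96}\mathbf 1_{\mathcal G^c}\big]\le Ce^{-cr^2}.$$

For $\Lambda\ge1$, this gives $p_*:=\mu(|y|\le1)\le Ce^{-cr^2}$.

The test function $g=\max\{-1,\min\{y,1\}\}$ has mean zero, variance at least $1-p_*$, and $\mathbb E_\mu\|\nabla g\|^2=p_*$. The Poincaré constant, and hence the LSI constant, is at most $p_*/(1-p_*)$. Since $r^2=\Theta(h^2d)$, the proposition follows. ∎
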